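# Truncation Bounds on Local Complexity Are Nearly Exact for Every Convex Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast rates in federated and centralized learning are often proved by truncation. One removes a $\vartheta$-dimensional head from the hypothesis space, pays $\vartheta/n$ for it, and bounds the remaining tail without localization. We ask how much this argument loses when the head is chosen optimally. For every convex class, in every dimension, we prove that it recovers the fixed point $r^*$ of the local Gaussian complexity within a factor $\mathcal O(\sqrt{\log d/\log\log d})$, where $d=nr^*$, and that this factor is optimal. We also determine the worst-case tradeoff between head and tail, and show that one convex program finds a suitable head. The results apply exactly to the weighted local Rademacher complexity of scalar linear predictors on non-IID Gaussian clients. As a by-product, every norm on $\mathbb R^m$ has a position in which $\Pr(\|g\|\le\delta\,\mathbb E\|g\|)\le\exp(-c\,m^{1-c'\delta^2})$ for small $\delta$.**

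***Index Terms*—Federated learning, local Rademacher complexity, tail sum, Gaussian width, matrix entropy.**

## I. Introduction

Federated learning (FL) fits one model to $n$ samples held by $K$ clients with different distributions. Wei, Li, Liu and Wang [1] control its excess risk by the fixed point $r^*$ of a weighted local Rademacher complexity, extending [2]. They estimate $r^*$ by a head term, proportional to a truncation threshold $\vartheta$, plus a tail sum. The tail then serves as their regularizer.

**Lack of a Converse.** Truncation appears wasteful. Its head is fixed before the random multipliers are drawn, and its tail ignores the localization constraint. For an ellipsoid this is harmless, but a general convex class has no principal axes, and the directions in which localization matters change with the multipliers. This raises a question: *can a convex class have a fast rate that no truncation argument detects?*

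We show that it can, but only by a very small factor, which we determine.

**Contributions:**

- The best truncation bound is within $\mathcal O(\sqrt{\log d/\log\log d})$ of the truth for every convex class, and this order is attained (Theorems 1 and 2). Neither $K$ nor the ambient dimension appears.
- If the head may move with the noise, the tail-sum expression of [1] is exact up to constants (Theorem 3).
- A convex program without tuning parameters selects the head and estimates $r^*$ (Theorem 4).
- The proof extends a Gaussian small-ball bound from unconditional norms to all norms (Corollary 2).

### A. Related Work

**Truncation bounds.** For kernel classes, truncation is tight up to constants [3]. It has been applied to multiple kernel, multi-label and multi-task learning [4]–[6], and tail sums were used as regularizers in [5], [7]. The matching lower bounds that we know of concern particular norm balls. Truncated series *estimators* [8] are a different matter: they discard the tail, and can lose a polynomial factor on $\ell_1$ balls.

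**Convex geometry.** Milman and Pisier [9], [10] construct projections of small Gaussian width using the $K$-convexity constant, whose general bound costs a full logarithm of the dimension. Paouris, Tikhomirov and Valettas [11] combine a choice of position with smoothing and scalar hypercontractivity. They obtain the exponent of Corollary 2 for 1-unconditional norms, and a smaller power of $m$ for general norms. Their strategy is the closest to ours. Relations between local widths and intrinsic volumes are developed in [12], [13]. To our knowledge, the sharp converse to truncation is new.

Section II fixes the notation, Section III states the results, Section IV gives the algorithm, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Notations

Let $A\subset\mathbb R^m$ be compact and convex, with more than one point. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, $\Pi_V$ for the orthogonal projection onto $V$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The Gaussian width is $w(A)=\mathbb E\max_{a\in A}\langle g,a\rangle$.

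***Definition** 1 (Local Complexity):* Let $A_{\theta,\rho}=\{a\in A:|a-\theta|\le\rho\}$, and put
$$\omega(\rho)=\sup_{\theta\in A}w(A_{\theta,\rho}),\qquad \psi(r)=\frac{\omega(\sqrt r)}{\sqrt n},\qquad d(r)=\frac{n\psi(r)^2}{r}.$$

By convexity $\psi$ is sub-root, so it is continuous and has a unique positive fixed point $r^*$ [2]. We call $d(r)$ the local dimension; note that $d(r^*)=nr^*$. If $A=-A$, the supremum is attained at $\theta=0$, because $\frac12(A_{\theta,\rho}-A_{\theta,\rho})\subseteq A_{0,\rho}$.

Client $k$ holds $n_k$ samples and has weight $p_k=n_k/n$. Definition 1 covers two settings. In both we localize in the norm of the predictions, as does the proof of [1, Theorem 2].

**Population setting.** Let $f(\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$ with $\mathbf w$ in a compact convex set $\mathcal W$, and let $\phi(\mathbf x^k)\sim N(0,\Sigma_k)$ with arbitrary $\Sigma_k$. Put $\Sigma=\sum_kp_k\Sigma_k$. For Rademacher signs $\epsilon_i^k$,
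$$\sum_k\frac{p_k}{n_k}\sum_i\epsilon_i^k\phi(\mathbf x_i^k)\sim N(0,\Sigma/n).$$
Hence, with $A=\Sigma^{1/2}\mathcal W$, the function $\psi$ is exactly the weighted local Rademacher complexity.

**Empirical setting.** For arbitrary inputs and a bounded convex class $\mathcal H$ of $\mathbb R^C$-valued functions, let $A\subset\mathbb R^{nC}$ be the closure of $\{n^{-1/2}(f(\mathbf x_i^k))_{k,i}:f\in\mathcal H\}$. Then $\psi$ is the empirical weighted local complexity with Gaussian multipliers. Its Rademacher counterpart lies between $\psi/\sqrt{2\log(2nC)}$ and $\sqrt{\pi/2}\,\psi$ [14, Ch. 4].

***Definition** 2 (Truncation Bound):* For an integer $\vartheta\ge0$, the optimal tail is
$$\tau_\vartheta=\frac1{\sqrt n}\inf_{\dim V\le\vartheta}w(\Pi_{V^\perp}A).$$
The best truncation bounds are
$$\psi^{\rm tr}(r)=\min_\vartheta\Big\{\sqrt{\frac{\vartheta r}{n}}+\tau_\vartheta\Big\},\qquad r^{\rm tr}=\min_\vartheta\Big\{\frac\vartheta n+\tau_\vartheta\Big\}.$$

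Splitting $g$ along $V$ and $V^\perp$, and applying Cauchy–Schwarz on $V$, gives the familiar direction:
$$\psi(r)\le\psi^{\rm tr}(r),\qquad r^*\le\frac\vartheta n+2\tau_\vartheta\quad\text{for all }\vartheta.\tag{1}$$
Finally, put
$$\Lambda(d)=\sqrt{\frac{\log(d+16)}{\log\log(d+16)}}.$$

## III. Sharp Truncation Bound

***Theorem** 1 (Converse to Truncation):* Let $r>0$ and $d=d(r)$. If $d<1/(2\pi)$, then $\tau_0=\psi(r)$. Otherwise, every integer $\vartheta>270d$ satisfies
$$\tau_\vartheta\le34\,\psi(r)\sqrt{\frac{\log\vartheta}{\log(\vartheta/(270d))}}.\tag{2}$$
In all cases,
$$\psi(r)\le\psi^{\rm tr}(r)\le153\,\Lambda(d)\,\psi(r),\qquad \frac{r^*}2\le r^{\rm tr}\le413\,\Lambda(nr^*)\,r^*.\tag{3}$$

**Discussion.** The constants are not optimized. Three consequences stand out.

- A head of dimension $\mathcal O(d)$ leaves a tail of order at most $\psi(r)\sqrt{\log(d+16)}$.
- A head of dimension at least $(270d)^{1+\varepsilon}$ leaves a tail of at most $34\sqrt{1+1/\varepsilon}\,\psi(r)$, with no logarithm.
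- Whenever $r^*=\mathcal O(1/n)$, there is a head of bounded dimension whose tail is $\mathcal O(1/n)$. Thus truncation explains every parametric fixed point of a convex class.

***Theorem** 2 (Optimality):* There is a universal $c>0$ with the following property. For all $n$, all $d\ge1$ and all integers $\vartheta\ge d$, some $\ell_1$ ball of linear predictors in the population setting has $nr^*=d$ and
$$\tau_\vartheta\ge c\,r^*\sqrt{\frac{\log(2\vartheta)}{\log(8\vartheta/d)}}.$$
For $\vartheta=\lceil d\log(d+16)\rceil$, both $\psi^{\rm tr}(r^*)$ and $r^{\rm tr}$ are at least $c\,\Lambda(d)\,r^*$ for this class.

The factor $\Lambda$ is the price of fixing the head in advance, as the next result shows. Let $B$ be a standard Brownian motion in $\mathbb R^m$. Call a square-integrable, progressively measurable $m\times m$ process $G$ *admissible on $[0,T]$* if $\theta+\int_0^TG_t\,dB_t\in A$ almost surely for some fixed $\theta$.

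***Theorem** 3 (Exact Tail-Sum Formula):* With the supremum over processes admissible on $[0,1]$,
$$\frac34r^*\le\sup_G\ \mathbb E\int_0^1\min_\vartheta\Big\{\frac\vartheta n+\frac{\sum_{j>\vartheta}\sigma_j(G_t)}{\sqrt n}\Big\}dt\le12\,r^*.$$

Standard arguments turn Theorem 1 into a statement about risk.

***Corollary** 1 (Excess Risk):* In the empirical setting, let the labels be arbitrary mean vectors plus independent standard Gaussian noise. Let $\mathcal E$ be the minimax fixed-design excess squared risk of estimators with values in $A$. Then $r^*/4\le\mathcal E\le10r^*$. Consequently,
$$\mathcal E/20\le r^{\rm tr}\le1652\,\Lambda(nr^*)\,\mathcal E.$$

***Corollary** 2 (Small Balls):* Let $\|\cdot\|$ be a norm on $\mathbb R^m$, $m\ge2$, such that $\mathbb E\|g\|\le\mathbb E\|Ug\|$ whenever $\det U=1$. Every norm has such a linear image. For $0<\delta\le1/34$,
$$\Pr\big(\|g\|\le\delta\,\mathbb E\|g\|\big)\le\exp\big(-m^{1-4608\delta^2}/2160\big).$$

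For the maximum norm and fixed $\delta$, the probability is $\exp(-m^{1-\delta^2+o(1)})$. So the exponent is optimal apart from the constant multiplying $\delta^2$.

***Remark** 1 (Which Tail?):* Our tail is a width of the class. Theorem 2 of [1] uses the singular values of the weight matrix instead, and that bound fails as stated. For $K=C=\vartheta=1$, it bounds the local complexity of the excess losses by $\sqrt{2r/n}$.

Take $\phi(\mathbf x)$ uniform on the standard basis of $\mathbb R^n$, weights $|\mathbf w|\le1$, independent fair signs as labels, and the square loss. Every excess loss $f^2-2yf$ has second moment at most $9/n$. Condition on the inputs and on the products $\epsilon_iy_i$. The Jensen and Khintchine–Kahane inequalities show that the complexity at $r=9/n$ is at least $\frac2n\mathbb E|\sum_i\epsilon_i\phi(\mathbf x_i)|\ge\sqrt{2/n}$. This exceeds $\sqrt{18}/n$ for $n>9$.

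***Remark** 2 (Proof Novelty):* We contract $A$ until the expected Hessian of its support function has no large eigenvalue. This is a constrained form of the minimal mean width position [15]. We then follow the Hessian along a Brownian path for a short time, in the spirit of stochastic localization [16].

The main step shows that half of its trace stays on small eigenvalues. Coordinatewise hypercontractivity does not control a matrix whose eigenvectors rotate, so we use the decay of matrix entropy, which is known from [17]–[19]. Finally, we remove the large singular values by coupling two Brownian motions and conditioning on one of them. A related device appears in [20].

## IV. Algorithm

Let $h_A(x)=\max_{a\in A}\langle x,a\rangle$. For symmetric $U$, the width $w(UA)=\mathbb Eh_A(Ug)$ is convex in $U$. The following program is therefore convex.

**Algorithm 1** Head selection.

1. Find $U$ minimizing $w(UA)-n^{-1/2}\log\det U$ over $0\prec U\preceq I$.
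2. Return $V=\operatorname{range}(I-U)$ and $\hat r=w(UA)/\sqrt n$.

***Theorem** 4:* The output satisfies
$$\frac{\dim V}n\le\hat r,\qquad\frac{w(\Pi_{V^\perp}A)}{\sqrt n}\le\hat r,\qquad\frac{r^*}3\le\hat r\le270\,\Lambda(nr^*)\,r^*.$$

**Communication cost.** For the models $\mathbf W^T\phi(\mathbf x)$ of [1], with $\mathbf W$ in any compact convex set, the empirical set $A$ is isometric to $\{\widehat\Sigma^{1/2}\mathbf W\}$. Here $\widehat\Sigma=\sum_kp_k\widehat\Sigma_k$ averages the clients' second-moment matrices. The server can thus run Algorithm 1 after one aggregation of these matrices. We make no claim about running time or privacy.

## V. Conclusions and Future Work

For convex classes, truncation loses a factor of order at most $\sqrt{\log d/\log\log d}$, and $\ell_1$ balls attain this loss. The result is sharp for Gaussian multipliers on arbitrary data, and for Rademacher multipliers on Gaussian clients. For Rademacher multipliers on arbitrary data, our comparison with $\psi$ costs a further $\mathcal O(\sqrt{\log(2nC)})$. We do not know whether a sign-based tail avoids this cost.

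## Appendix

Throughout, $\rho=\sqrt r$, $\omega=\omega(\rho)$ and $d=\omega^2/\rho^2$. Besides standard Gaussian inequalities [14] and Itô calculus, we use Lieb's theorem [17]: the function
$$Q(X,Y)=\int_0^\infty\operatorname{tr}\big[Y(X+sI)^{-1}Y(X+sI)^{-1}\big]ds$$
is jointly convex in $X\succ0$ and symmetric $Y$.

For a compact convex set $A'$, put $\Gamma(A')=\mathbb E[\nabla h_{A'}(g)g^T]$. This is the Hessian at $0$ of the convex function $x\mapsto\mathbb Eh_{A'}(x+g)$, so it is symmetric and positive semidefinite. By homogeneity, its trace is $w(A')$. Dominated convergence gives, for every matrix $E$,
$$\frac d{ds}\,w\big((I+sE)A'\big)\Big|_{s=0}=\operatorname{tr}\big(E\,\Gamma(A')\big).\tag{4}$$

### Propositions for Local Complexity

***Proposition** 1:* For $\lambda>0$, the function $J(U)=w(UA)-\lambda\log|\det U|$ has a minimizer over $0\prec U\preceq I$. For any minimizer, put $\bar w=w(UA)$ and $V=\operatorname{range}(I-U)$. Then
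$$\Gamma(UA)\preceq\lambda I,\qquad\dim V\le\bar w/\lambda,\qquad w(\Pi_{V^\perp}A)\le\bar w\le w(A).$$

*Proof:* A minimizer exists because $J\to\infty$ as $\det U\to0$. By polar decomposition and rotation invariance, it also minimizes $J$ over all invertible matrices of operator norm at most one.

For a unit vector $v$, (4) shows that $J((I+svv^T)U)$ has derivative $v^T\Gamma(UA)v-\lambda$ at $s=0$. Small negative $s$ is feasible, so this derivative is nonpositive.

If $v$ is an eigenvector of $U$ with eigenvalue below one, small positive $s$ is feasible too, so $v^T\Gamma(UA)v=\lambda$. Summing over an orthonormal eigenbasis of $V$ gives $\lambda\dim V\le\bar w$.

Finally, $\Pi_{V^\perp}U=\Pi_{V^\perp}$, and projections do not increase width. Also $\bar w\le J(U)\le J(I)=w(A)$. ∎

***Proposition** 2:* For $\theta\in A$, let $Z(x)=\max_{a\in A_{\theta,\rho}}\langle x,a-\theta\rangle$. Then $\mathbb EZ(g)^2\le9\omega^2$, and every $a\in A$ satisfies
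$$\langle x,a-\theta\rangle\le Z(x)\max\{1,|a-\theta|/\rho\}.$$

*Proof:* The second claim follows by shrinking $a$ towards $\theta$. For the first, let $R=\max_{a\in A_{\theta,\rho}}|a-\theta|$. The set $A_{\theta,\rho}$ contains a segment of length $R$, so $R/\sqrt{2\pi}\le\mathbb EZ\le\omega$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le R^2$. Hence $\mathbb EZ^2\le(1+2\pi)\omega^2$. ∎

***Proposition** 3:* If $G$ is admissible on $[0,T]$ and $\kappa>0$, then
$$S:=\frac1T\,\mathbb E\int_0^T\sum_j\min\{\sigma_j(G_t),\kappa\}\,dt\le\frac{3\omega}{\sqrt T}+9\kappa d.$$

*Proof:* Let $M=\theta+\int_0^TG\,dB\in A$. Then $\theta=\mathbb EM\in A$. Using functional calculus and the pseudoinverse, define
$$R_t=\min\{(G_tG_t^T)^{1/2},\kappa\},\qquad O_t=R_t(G_tG_t^T)^+G_t.$$
These matrices satisfy $O_tG_t^T=R_t$ and $O_tO_t^T\preceq I$. Take an independent Brownian motion $B^\perp$ and set
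$$dB'_t=O_t\,dB_t+(I-O_tO_t^T)^{1/2}dB_t^\perp.$$
By Lévy's characterization, $B'$ is a standard Brownian motion.

Let $b=\mathbb E[M\mid B'_t,\ t\le T]$, which lies in $A$ by convexity. Itô's isometry gives
$$\mathbb E\langle B'_T,b-\theta\rangle=\mathbb E\langle B'_T,M-\theta\rangle=\mathbb E\int_0^T\operatorname{tr}R_t\,dt=TS.$$
By martingale representation in the filtration of $B'$, write $b-\theta=\int_0^TF\,dB'$. Then
$$\mathbb E|b-\theta|^2=\mathbb E\langle b-\theta,M-\theta\rangle=\mathbb E\int_0^T\operatorname{tr}(F_tR_t)\,dt\le\big(\mathbb E|b-\theta|^2\big)^{1/2}\Big(\mathbb E\int_0^T\operatorname{tr}R_t^2\,dt\Big)^{1/2}.$$
Since $R_t^2\preceq\kappa R_t$, it follows that $\mathbb E|b-\theta|^2\le\kappa TS$.

Now apply Proposition 2 with $x=B'_T/\sqrt T$ and $a=b$. Cauchy–Schwarz yields
$$TS^2\le9\omega^2\big(1+\kappa TS/\rho^2\big).$$
Thus $S^2\le9\omega^2/T+9\kappa dS$, which implies the claim. ∎

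### Proof of Theorem 1

***Lemma** 1:* Let $0\prec U\preceq I$ and $\bar w=w(UA)$. Suppose that $\Gamma(UA)\preceq\lambda I$ and $N:=\bar w/\lambda\ge2$. Then, for $0<T\le1/2$,
$$\frac{\bar w}2\le\frac{3\omega}{\sqrt T}+9e^2\,d\,\bar w\,N^{8T-1}.\tag{5}$$

*Proof:* Let $h=h_{UA}$ and $u(t,x)=\mathbb Eh(x+\sqrt{1-t}\,g)$ for $0\le t\le1/2$. This function is smooth, convex in $x$, and solves the backward heat equation. Its spatial derivatives of positive order are bounded, so they are martingales along $B$.

Put $\Gamma_t=\nabla^2u(t,B_t)\succeq0$. Then $\Gamma_0=\Gamma(UA)$ and $\mathbb E\operatorname{tr}\Gamma_t=\bar w$.

*Step 1: a uniform bound.* For a unit vector $v$, Gaussian integration by parts gives
$$v^T\nabla^2u(t,x)\,v=\frac{\mathbb E\big[\langle v,\nabla h(x+\sqrt{1-t}\,g)\rangle\langle v,g\rangle\big]}{\sqrt{1-t}}.$$
The first factor lies in the interval $\{\langle v,a\rangle:a\in UA\}$. If this interval has length $l$, subtracting its midpoint bounds the numerator by $\frac l2\mathbb E|g_1|$. That is the Gaussian width of the interval, which is at most $\bar w$. Hence $\Gamma_t\preceq\sqrt2\,\bar wI$.

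*Step 2: entropy.* Let
$$\Phi(x)=(x+\lambda)\log(1+x/\lambda)-x,\qquad H(t)=\mathbb E\operatorname{tr}\Phi(\Gamma_t).$$
The second derivative of $\operatorname{tr}\Phi$ at $X$ in direction $Y$ is $Q(X+\lambda I,Y)$. With $Y^i_t=\partial_i\nabla^2u(t,B_t)$, Itô's formula gives
$$H'(t)=\frac12\sum_i\mathbb E\,Q(\Gamma_t+\lambda I,Y_t^i).$$
Each pair $(\Gamma_t,Y_t^i)$ is a martingale. By Lieb's theorem and conditional Jensen, $H'$ is nondecreasing, so $H$ is convex.

For $x\ge0$ we have
$$0\le\Phi(x)\le\min\{x^2/(2\lambda),\ x\log(1+x/\lambda)\}.$$
The first upper bound and $\Gamma_0\preceq\lambda I$ give $H(0)\le\bar w/2$. The second and Step 1 give $H(1/2)\le\bar w\log(1+\sqrt2N)\le2\bar w\log N$. By convexity,
$$H(t)\le\frac{\bar w}2(1+8T\log N)\qquad(t\le T).$$

*Step 3: small eigenvalues carry half the trace.* Set $\kappa=e^2\lambda N^{8T}$. For $x>\kappa$,
$$\Phi(x)\ge x\big(\log(\kappa/\lambda)-1\big)=x(1+8T\log N).$$
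So for $t\le T$, the eigenvalues of $\Gamma_t$ above $\kappa$ have expected sum at most $\bar w/2$. Therefore
$$\mathbb E\sum_j\min\{\sigma_j(\Gamma_t),\kappa\}\ge\bar w/2.$$

*Step 4: return to $A$.* The martingale $U^{-1}\nabla u(t,B_t)$ takes values in $A$, so $G_t=U^{-1}\Gamma_t$ is admissible on $[0,T]$. Since $U$ is a contraction, $\sigma_j(G_t)\ge\sigma_j(\Gamma_t)$. Proposition 3 now gives (5). ∎

We turn to the theorem. If $A_{\theta,\rho}\ne A$ for some $\theta\in A$, then $A_{\theta,\rho}$ contains a segment of length $\rho$, and so $d\ge1/(2\pi)$. Hence $d<1/(2\pi)$ forces $\omega=w(A)$, that is, $\psi(r)=\tau_0$. In that case $\vartheta=0$ gives the corresponding upper bound in (3).

Assume now that $d\ge1/(2\pi)$. Then $270d>2$, and the function
$$q(N)=\frac{\log N}{\log(N/(270d))}$$
is decreasing and greater than one on $N>270d$.

Take any $\lambda>0$ and a minimizer from Proposition 1. If $N=\bar w/\lambda>270d$, choose $T=1/(8q(N))$ in (5). Then $N^{8T-1}=1/(270d)$, and $9e^2/270<1/4$. It follows that
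$$\bar w\le12\,\omega/\sqrt T\le34\,\omega\sqrt{q(N)}.\tag{6}$$

Given $\vartheta>270d$, put $w_0=34\omega\sqrt{q(\vartheta)}$ and $\lambda=w_0/\vartheta$. If $\bar w>w_0$, then $N>\vartheta$, and (6) gives $\bar w\le w_0$, a contradiction. Thus $\bar w\le w_0$. Proposition 1 then gives $\dim V\le\vartheta$ and $w(\Pi_{V^\perp}A)\le w_0$, which proves (2).

For (3), write $\Lambda=\Lambda(d)$, $L=\log(d+16)$ and $N_0=270dL^{1/4}$. We have $1\le L^{1/4}\le\Lambda$ and $\log N_0\le4L$. Therefore
$$34\sqrt{q(N)}\le136\Lambda\qquad(N\ge N_0).\tag{7}$$
Take $\vartheta=\lceil N_0\rceil\le277dL^{1/4}$. Then $\tau_\vartheta\le136\Lambda\psi(r)$ and $\sqrt{\vartheta r/n}\le17\Lambda\psi(r)$. At $r=r^*$ we also have $\vartheta/n\le277\Lambda r^*$. These estimates give the upper bounds in (3), and the lower bounds follow from (1). ∎

### Proof of Theorem 2

Let $m=2\vartheta$ and $\Sigma=I$, and let $A$ be the unit $\ell_1$ ball. The continuous function $\omega(\rho)^2/\rho^2$ equals $(\mathbb E|g|)^2\ge m/2\ge d$ for small $\rho$, and tends to zero as $\rho\to\infty$. Choose $\rho$ at which it equals $d$.

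Clip the coordinates of $g$ at level $s$. Since $\mathbb E(|g_1|-s)_+^2\le e^{-s^2/2}$,
$$\omega\le s+\rho\sqrt{m\,e^{-s^2/2}}.$$
For $s=\sqrt{2\log(4m/d)}$, the last term equals $\omega/2$. Thus $\omega\le2\sqrt{2\log(8\vartheta/d)}$.

Now let $\Pi$ be an orthogonal projection of rank at least $m/2$. At least $m/3$ of its diagonal entries are at least $1/4$. Each row has at most 64 entries of absolute value at least $1/8$. Greedy selection therefore gives at least $m/195$ indices with $\Pi_{ii}\ge1/4$ and pairwise $|\Pi_{ij}|<1/8$. The corresponding points $\pm\Pi e_i$ are $1/2$-separated, so Sudakov's inequality gives $w(\Pi A)\ge c\sqrt{\log m}$.

Rescale $A$ and $\rho$ together so that $\rho^2=d/n$. This preserves $w(\Pi A)/\omega$ and makes $r^*=\rho^2$, which proves the first claim.

Finally, let $\vartheta=\lceil dL\rceil$ with $L=\log(d+16)$. A threshold $\vartheta'\le\vartheta$ has $\tau_{\vartheta'}\ge\tau_\vartheta\ge c\Lambda(d)r^*$, after adjusting $c$. A threshold $\vartheta'>\vartheta$ has $\sqrt{\vartheta'r^*/n}\ge\sqrt L\,r^*$ and $\vartheta'/n\ge Lr^*$. Both are at least $\Lambda(d)r^*$. ∎

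### Proof of Theorem 3

Take $r=r^*$ and $\kappa=n^{-1/2}$, so that $\omega=\kappa d=\sqrt n\,r^*$. The integrand equals $n^{-1/2}\sum_j\min\{\sigma_j(G_t),\kappa\}$. Proposition 3 with $T=1$ gives the upper bound.

For the lower bound, fix $\theta\in A$ and let $a$ maximize $\langle B_1,\cdot\rangle$ over $A_{\theta,\rho}$. Write $a=\mathbb Ea+\int_0^1G\,dB$. Then
$$\mathbb E\int_0^1\operatorname{tr}G_t\,dt=w(A_{\theta,\rho}),\qquad\mathbb E\int_0^1\sum_j\sigma_j(G_t)^2dt\le r^*.$$
Use $\operatorname{tr}G\le\sum_j\sigma_j(G)$ and $\sigma\le\min\{\sigma,\kappa\}+\sigma^2/(4\kappa)$. With $S$ as in Proposition 3, these give $w(A_{\theta,\rho})\le S+\omega/4$. Taking the supremum over $\theta$ completes the proof. ∎

### Proof of Theorem 4

Proposition 1 with $\lambda=n^{-1/2}$ gives the first two inequalities, and (1) then gives $r^*\le3\hat r$.

For the upper bound take $r=r^*$, so that $N=n\hat r$ and $d=nr^*$. If $d<1/(2\pi)$, then $\bar w\le w(A)=\omega$, so $\hat r\le r^*$. Otherwise, either $N\le N_0\le270d\Lambda$, or (6) and (7) give $\hat r\le136\Lambda r^*$. ∎

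### Proof of Corollary 1

We observe $y=\mu+g/\sqrt n$ with arbitrary $\mu\in\mathbb R^m$. The excess risk of $a$ is $|a-\mu|^2-|a^*-\mu|^2$, where $a^*$ is the projection of $\mu$ onto $A$.

The upper bound follows the offset argument of [21]. Let $\hat a$ be the projection of $y$ onto $A$, and put $\Delta=\hat a-a^*$. Since $\langle y-\hat a,\Delta\rangle\ge0$, the excess risk is at most $2\langle g,\Delta\rangle/\sqrt n-|\Delta|^2$. By Proposition 2 with $\theta=a^*$ and $\rho^2=r^*$, this is at most $r^*+Z(g)^2/(nr^*)$, whose mean is at most $10r^*$.

For the lower bound, fix $\theta\in A$, use the prior $\mu\sim N(\theta,I/n)$, and put
$$F(s)=\mathbb E\max_{a\in A}\Big\{\frac{2s}{\sqrt n}\langle g,a-\theta\rangle-|a-\theta|^2\Big\}.$$
The posterior mean has law $N(\theta,I/(2n))$, so the Bayes excess risk is $F(1)-F(2^{-1/2})$. As $F$ is convex and $F(0)=0$, this is at least $(1-2^{-1/2})F(1)$. Moreover, $\sup_\theta F(1)\ge2\psi(r^*)-r^*=r^*$. The last assertion of the corollary follows from (3). ∎

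### Proof of Corollary 2

Let $A$ be the dual unit ball and $\bar w=w(A)=\mathbb E\|g\|$. By (4), minimality gives $\operatorname{tr}(E\,\Gamma(A))=0$ for every traceless $E$. Hence $\Gamma(A)=(\bar w/m)I$.

Choose $\rho$ with $\omega(\rho)=2\delta\bar w$. Lemma 1 with $U=I$, $N=m$ and $T=576\delta^2\le1/2$ yields
$$d\ge m^{1-4608\delta^2}/270.$$
The function $Z$ of Proposition 2 at $\theta=0$ is $\rho$-Lipschitz, has mean $\omega$, and satisfies $Z\le\|\cdot\|$. Gaussian concentration gives
$$\Pr(\|g\|\le\delta\bar w)\le\Pr(Z(g)\le\omega/2)\le e^{-d/8}.\qquad∎$$
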